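\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xb}{\bar{x}}
\newcommand{\xs}{x^{\star}}
\newcommand{\bs}{b^{\star}}
\newcommand{\te}{\widetilde{\epsilon}}
\newcommand{\les}{\leq_{\mathrm{s}}}
\newcommand{\ges}{\geq_{\mathrm{s}}}
\newcommand{\fsos}{f_{\mathrm{sos}}}
\newcommand{\fpl}{f_{\mathrm{PL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
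\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\Var}{Var}

\title{Certifying Noisy Gaussian Phase Retrieval with Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when one can verify that the output of a phase retrieval algorithm is a global minimizer of the noisy least-squares objective $f$. We consider a unit vector of $\R^n$ and $m$ real Gaussian intensities, with $n\log^4 n\leq m\leq n^2$. The noise is any fixed, well-spread vector with root mean square $\sigma>0$ and essentially nonnegative mean $\te$, whose effective level $\tau=\te+\sigma\sqrt{n/m}$ is at most $\log^{-2}n$. In this regime, spectrally initialized mirror descent finds a global minimizer with high probability. We prove that certification by sums of squares has its own threshold, $m=\tau n^{3/2}$ up to logarithmic factors. Above it, $f-\min f$ is a sum of squares with high probability, so a semidefinite program of polynomial size certifies the least-squares estimator. Below it, $f-\min f$ is, with high probability, not a sum of squares. For centered Gaussian noise of fixed variance, $n$ measurements thus suffice to find the minimizer, while such a proof of its optimality takes $n^{4/3}$, both up to logarithms. Below the threshold we also plant a better solution in such a way that no low-degree polynomial strongly separates the planted instance from a Gaussian one. This is evidence, though not a proof, that the same threshold holds for all efficient certificates.
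\end{abstract}

\section{Introduction}

\subsection{Problem statement and motivations}
Phase retrieval is the reconstruction of a vector from intensity measurements. We work in the noisy setting of Godeme, Fadili, Amra and Zerrad \cite{GFAZ}. A vector $\xb\in\R^n$, normalized so that $\norm{\xb}=1$, is observed through
\begin{equation}\label{eq:model}
y_r=(a_r^\top\xb)^2+\epsilon_r,\qquad r=1,\dots,m,
\end{equation}
where $\epsilon\in\R^m$ is a fixed noise vector and the $a_r^\top$ are the rows of a matrix $A$. One estimates $\pm\xb$ by minimizing the nonconvex quartic
\begin{equation}\label{eq:f}
f(x)=\frac1{4m}\sum_{r=1}^m\big(y_r-(a_r^\top x)^2\big)^2 .
\end{equation}

The aim of \cite{GFAZ} is to show that, for Gaussian sensing vectors, mirror descent reaches a global minimizer of $f$ with high probability. A guarantee of this type concerns the distribution of the instance. A user holds a single instance, and wants to know whether the algorithm has succeeded on it. Without noise this is easy, since $f(x)=0$ proves optimality. With noise, $\min f$ is unknown, which is also why \cite{GFAZ} had to discard Polyak's method. We are led to the following question.

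\begin{quote}
\emph{How many noisy measurements are needed before global optimality can be proved efficiently from the data $(A,y)$ alone?}
\end{quote}

Call \emph{certifier} a function $\Phi$ such that $\Phi(A,y)\leq\min f$ for \emph{every} input $(A,y)$. An equality $f(x)=\Phi(A,y)$ then proves that $x$ is optimal, whatever the origin of the data. The two classical certifiers are the least-squares PhaseLift bound and the sum-of-squares bound \cite{PS},
\[
\fpl=\min_{X\succeq0}\frac1{4m}\sum_r(y_r-a_r^\top Xa_r)^2,\qquad
\fsos=\sup\{\theta\in\R:\ f-\theta\text{ is a sum of squares of polynomials}\}.
\]
Both are values of semidefinite programs of polynomial size.

\subsection{Prior work}
\paragraph{Recovery.} PhaseLift is stable to noise \cite{CSV,CL,DH}, and so is truncated Wirtinger flow \cite{CC}. The landscape of \eqref{eq:f} was analyzed in \cite{SQW}, gradient descent in \cite{MWCC}, and mirror descent in \cite{GFB,GFAZ}. Recent work treats coded diffraction patterns \cite{CJWX} and the number of critical points \cite{MBB}. These results bound the estimation error or describe the typical landscape. They do not give a checkable proof that a point minimizes the noisy objective.

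\paragraph{Certification.} The exactness of semidefinite relaxations of maximum likelihood problems was raised as a general question in \cite{BKS}; see also \cite{Ban}. In phase synchronization, the relaxation is exact up to the noise level where estimation fails, within logarithmic factors \cite{ZB}. General conditions for exactness under sufficiently small noise are given in \cite{CAPT}.

\paragraph{Lower bounds.} Obstructions to certification are known for problems without a signal, such as the Sherrington--Kirkpatrick model \cite{BKW}. The closest result is that of Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR}. For $m\leq n^{3/2-\delta}$, they show that sums of squares, even of degree $n^{c\delta}$, cannot refute the Gaussian system $(a_r^\top x)^2=1$. This system can be read as \eqref{eq:model} with no signal and a flat background.

\subsection{Contributions and relation to prior work}
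Let $\te$ and $\sigma$ be the mean and the root mean square of the noise, and let $\tau=\te+\sigma\sqrt{n/m}$. Our results hold with high probability for real Gaussian measurements under Assumption~\ref{ass}. It requires $n\log^4n\leq m\leq n^2$, a well-spread nonzero noise with essentially nonnegative mean, and $\tau\leq\log^{-2}n$.
\begin{itemize}
\item If $m\geq\tau n^{3/2}\log^3n$, then $f-\min f$ is a sum of squares. The noisy least-squares estimator is then obtained exactly from a convex program. The PhaseLift bound, in contrast, is inexact in the whole regime.
\item If $m\leq\tau n^{3/2}/\log^3n$, then $f-\min f$ is not a sum of squares, although mirror descent still finds a global minimizer. This lower bound is unconditional.
\item Any certifier whose gap is below $\tau^2/50$ solves an explicit testing problem, whose two laws are not strongly separated by any polynomial of degree at most $c(\tau n^{3/2}/m)^{2/3}$.
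\end{itemize}
Up to logarithms, the threshold is $\sigma^{2/3}n^{4/3}$ for centered noise and $\te\,n^{3/2}$ for a flat background. So, unlike in phase synchronization, exactness of the relaxation can require polynomially more data than estimation. To our knowledge, neither side of this threshold was known. We do not prove lower bounds for stronger proof systems, such as sums of squares with multipliers. For general algorithms, the third item is only evidence of hardness.

Here is a heuristic for the exponent. A competitor at distance $\sqrt t$ from the minimizer can have almost the same intensities if it reverses the signs of a few measurements. This costs $t^2$, and the noise can pay $t\tau$ for it, so the relevant scale is $t\approx\tau$. The reversals can be hidden from first and second moments. They leave a normalized third moment of size $t^{-1/2}$, which spectral methods detect only above $n^{3/4}/\sqrt m$.

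Several of our tools are borrowed. The matrix of Definition~\ref{def:N} and the way we bound it come from the work of Ge and Ma on tensor decomposition \cite{GM}. Our pseudo-expectation is in the spirit of the one built for tensor PCA in \cite{HSS}. We use an exact form of the dual certificates of \cite{CL,DH}, and a leave-one-out argument as in \cite{MWCC}. Reducing certification to the detection of a planted solution is the strategy of \cite{BKW}, and our moment computation follows those for hidden non-Gaussian directions \cite{DKS,MW}.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:det} gives a deterministic certificate and a deterministic obstruction. Section~\ref{sec:gauss} contains the main results. The technical proofs are in Appendices~\ref{app:det} and~\ref{app:gauss}, and the planted model is studied in Appendix~\ref{app:plant}.

\section{Preliminaries}\label{sec:prelim}

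\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm. Products and powers of vectors of $\R^m$ are taken entrywise. Let $\Pi=I-\xb\xb^\top$ and
\[
b_r=a_r^\top\xb,\qquad g_r=\Pi a_r,\qquad Y_\lambda=\frac1m\sum_r\lambda_ra_ra_r^\top\quad(\lambda\in\R^m).
\]
Note that $\norm{Y_\lambda}\leq\norm{\lambda}_\infty\norm{Y_{\mathbf 1}}$. We also set
\[
\ell=\log n,\qquad\te=\frac1m\sum_r\epsilon_r,\qquad\sigma=\frac{\norm{\epsilon}}{\sqrt m},\qquad\varsigma=\sigma\sqrt{\frac nm},\qquad\tau=\te+\varsigma .
\]
The letters $c,C$ denote positive numerical constants that may change from line to line. The symbol $o(\cdot)$ and the words ``with high probability'' (w.h.p.) refer to $n\to\infty$, uniformly over the parameters allowed by Assumption~\ref{ass}. Matrix error terms are measured in operator norm.

\subsection{Sum-of-squares toolbox}
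For polynomials $p,q$, we write $p\les q$ if $q-p$ is a sum of squares.

\begin{proposition}\label{prop:sos}
Let $P,P_1,\dots,P_k$ be vectors of polynomials, and let $M,M'$ be symmetric matrices.
\begin{enumerate}[label=(\roman*)]
\item If $M\preceq M'$, then $P^\top MP\les P^\top M'P$. In particular, $\norm{BP}^2\les\norm B^2\norm P^2$ for every matrix $B$, and $\norm{\sum_iP_i}^2\les k\sum_i\norm{P_i}^2$.
\item If $-M'\preceq M\preceq M'$, then $(P^\top MP)^2\les(P^\top M'P)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), factor $M'-M$. In (ii), the difference is the product of the two sums of squares $P^\top(M'\pm M)P$.
\end{proof}

A \emph{pseudo-expectation} is a linear form $\cL$ on the polynomials of degree at most four such that $\cL1=1$ and $\cL p^2\geq0$ whenever $\deg p\leq2$. A quartic sum of squares involves only such squares, so $\fsos\leq\cL f$.

One matrix will govern both sides of the threshold.

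\begin{definition}[Crossing matrix]\label{def:N}
For $w\in\R^m$ and $u_1,\dots,u_m\in\R^n$, let
\[
N(w,u)=\sum_{r\neq q}w_rw_q\ip{u_r,u_q}\,(u_ru_r^\top)\otimes(u_qu_q^\top),
\]
where the sum is over ordered pairs. Viewing an $n\times n$ matrix $M$ as a vector of $\R^n\otimes\R^n$, we have
\begin{equation}\label{eq:N}
\ip{M,N(w,u)M}=\sum_{r\neq q}w_rw_q\ip{u_r,u_q}(u_r^\top Mu_q)^2 .
\end{equation}
\end{definition}

\section{Deterministic Certification}\label{sec:det}
Let $\xs$ be a critical point of $f$, and put
\[
\bs=A\xs,\qquad R=Y_{y-(\bs)^2},\qquad p_r(x)=(a_r^\top x)^2-(\bs_r)^2,\qquad Q=\frac1m\sum_rp_r^2 .
\]
Then $R\xs=-\nabla f(\xs)=0$, and expanding the squares in \eqref{eq:f} gives
\begin{equation}\label{eq:expand}
4\big(f(x)-f(\xs)\big)=Q(x)-2x^\top Rx .
\end{equation}

\subsection{A sufficient condition for exactness}
When $\ip{\xs,\xb}\neq0$, we use the linear coordinates $(\alpha,h)$ defined by $x=\alpha\xs+h$ with $h\perp\xb$.

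\begin{theorem}\label{thm:upper}
Suppose that $\norm{\xs-\xb}\leq1/4$ and that, for some $K\geq1$, the following hold.
\begin{enumerate}[label=(H\arabic*)]
\item $\norm{Y_{\mathbf 1+(\bs)^2}}\leq K$, and $\frac1m\sum_r|\bs_r||a_r^\top v|\geq\norm v/K$ for all $v\in\R^n$.
\item There is $\lambda\in\R^m$ with $\norm\lambda^2\leq Km$, $Y_\lambda\xs=0$ and $\Pi Y_\lambda\Pi\succeq\Pi$.
\item $\max_r\norm{g_r}^2\leq m/(72K)$, and there is $s\in\{\pm1\}^m$ with $\frac1m\sum_rs_r\bs_rg_rg_r^\top\succeq\Pi/2$.
\end{enumerate}
Let $\Gamma=1+\norm{N(s,g)}/m^2$. Then, for a constant $C_K$ that depends only on $K$,
\begin{equation}\label{eq:sosgrowth}
\norm h^4+(\alpha^2-1)^2\les C_KQ\qquad\text{and}\qquad\norm h^2\les C_K\Gamma Q .
\end{equation}
Consequently $f(\xs)-\fsos\leq C_K\norm R^2$. If moreover $4C_K\Gamma\norm R\leq1$, then $f-f(\xs)\ges Q/8$.
\end{theorem}
See Appendix~\ref{app:upper} for the proof.

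\subsection{An obstruction to exactness}
\begin{theorem}\label{thm:lower}
Let $B\in\R^{n\times n}$ and $u_r=B^\top a_r$. If $w\in\R^m$ satisfies $\norm{N(w,u)}\leq1$, then
\begin{equation}\label{eq:obstruction}
4\big(\fsos-f(\xs)\big)\leq\frac5m\sum_r\norm{u_r}^4+\frac1m\sum_r\Big\|2\bs_ru_r+\sum_qw_q\ip{u_r,u_q}^2u_q\Big\|^2-2\tr(B^\top RB).
\end{equation}
\end{theorem}
See Appendix~\ref{app:lower} for the proof. We will choose $w_r$ so that the term $q=r$ nearly cancels $2\bs_ru_r$. This cancellation imitates the sign reversals described in the introduction.

\section{Certification from Gaussian Measurements}\label{sec:gauss}
From now on the $a_r$ are independent $\mathcal N(0,I_n)$ vectors, and $\QQ$ denotes the law of $A$. The vectors $\xb$ and $\epsilon$ are fixed before $A$ is drawn.

\begin{assumption}\label{ass}
We have $n\ell^4\leq m\leq n^2$, and the noise satisfies
\[
0<\norm\epsilon_\infty\leq\sigma\ell,\qquad\te\geq-\varsigma/\ell,\qquad\tau\leq\ell^{-2}.
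\]
\end{assumption}

The condition on $\te$ slightly relaxes the sign condition $\te\geq0$ of \cite{GFAZ}, so that centered random noise is covered. The noise entries may be much larger than the signal, but they must be well spread. We will often use the consequences
\begin{equation}\label{eq:conseq}
|\te|+\varsigma=(1+o(1))\tau,\qquad\frac nm\norm\epsilon_\infty\leq\frac{\varsigma}{\ell}.
\end{equation}

We run the mirror descent of \cite{GFAZ} with a constant step-size:
\begin{equation}\label{eq:md}
\nabla\psi(x_{k+1})=\nabla\psi(x_k)-\frac1L\nabla f(x_k),\qquad\psi(x)=\frac{\norm x^4}4+\frac{\norm x^2}2,
\end{equation}
where $L=\frac1m\sum_r\norm{a_r}^2(3\norm{a_r}^2+|y_r|)$. The initial point $x_0$ is a leading eigenvector of $Y_y$, scaled so that $\norm{x_0}^2=\frac1m\sum_ry_r$. Finally, define the deterministic number
\[
f_0=\tfrac14\big(\sigma^2-\varsigma^2-\te^{\,2}/3\big).
\]

Our main result locates the threshold.

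\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following hold with high probability.
\begin{enumerate}[label=(\roman*)]
\item $\Argmin f=\{\pm\xs\}$ with $\norm{\xs-\xb}\leq C\tau$, and $\min f=f_0+o(\tau^2)$. The iterates \eqref{eq:md} satisfy $\dist^2(x_k,\Argmin f)\leq(1-c/n^2)^k$.
\item If $m\geq\tau n^{3/2}\ell^3$, then $f-\min f$ is a sum of squares.
\item If $m\leq\tau n^{3/2}\ell^{-3}$, then $c\tau^2\leq\min f-\fsos\leq C\tau^2\ell^2$.
\item For every admissible $m$, we have $\min f-\fpl\geq c\tau^2$.
\end{enumerate}
\end{theorem}

The next result concerns arbitrary certifiers.

\begin{theorem}\label{thm:plant}
Under Assumption~\ref{ass} and for large $n$, there is a law $\PP$ for $A$, with $y$ still given by \eqref{eq:model}, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item With high probability under $\PP$, some $x'$ with $\dist(x',\{\pm\xb\})\geq\sqrt\tau$ satisfies $f(x')\leq f_0-\tau^2/25$.
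\item Every polynomial $F$ in the entries of $(A,y)$ of degree at most $c(\tau n^{3/2}/m)^{2/3}$ satisfies
\[
|\E_\PP F-\E_\QQ F|\leq2\sqrt{\Var_\QQ F}.
\]
\item Let $\Phi$ be a certifier such that $\Phi\geq\min f-\tau^2/50$ with high probability under $\QQ$. Then comparing $\Phi$ with $f_0-\tau^2/30$ distinguishes $\PP$ from $\QQ$, with both error probabilities tending to zero.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:plant} for the proof. The threshold is simplest for Gaussian noise, where the minimizers of $f$ are the maximum likelihood estimators.

\begin{corollary}\label{cor}
Let the $\epsilon_r$ be i.i.d.\ $\mathcal N(0,\sigma_0^2)$ and independent of $A$, with $\sigma_0>0$ fixed, and let $n\log^5n\leq m\leq n^2$. With high probability, \eqref{eq:md} converges to a global minimizer of $f$. With high probability, $f-\min f$ is a sum of squares if $m\geq n^{4/3}\log^3n$, and is not a sum of squares if $m\leq n^{4/3}/\log^3n$.
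\end{corollary}
Indeed, w.h.p.\ this noise satisfies Assumption~\ref{ass} with $\tau=(1+o(1))\sigma_0\sqrt{n/m}$, and we apply Theorem~\ref{thm:main} conditionally on it.

\begin{remark}\leavevmode
\begin{itemize}
\item In case (ii) of Theorem~\ref{thm:main}, the relaxation also returns the estimator. The proof gives $f-\min f\ges Q/8$, so a pseudo-expectation that minimizes $\cL f$ has $\cL Q=0$. By \eqref{eq:sosgrowth} and the Cauchy--Schwarz inequality, $\cL[xx^\top]=\xs(\xs)^\top$.
\item Theorem~\ref{thm:plant}(ii) rules out \emph{strong separation}, which would require a difference of means much larger than the standard deviations. Such bounds are a standard indication of computational hardness \cite{KWB}, but they do not prove it. Lattice methods, for instance, defeat them on exactly discrete models \cite{ZSWB}. For this reason $\PP$ includes a Gaussian smoothing.
\item The step-size in \eqref{eq:md} has order $n^{-2}$. We do not use the dimension-free step-size of \cite{GFAZ}, which is derived from a concentration bound on $\nabla^2f(x)$ that is uniform in $x$. That bound cannot hold for $m\ll n^2$: at $x=a_1/\norm{a_1}$, the Hessian has an eigenvalue at least $3\norm{a_1}^4/m-\norm{Y_y}$.
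\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemmas~\ref{lem:std} to~\ref{lem:Sigma} below. The signs $s_r=\operatorname{sign}(b_r)$ are independent, uniform, and independent of $\mathcal G=(|b_r|,g_r)_{r\leq m}$.

(i) This is Lemmas~\ref{lem:min} and~\ref{lem:md}.

(ii) By Lemma~\ref{lem:hyp}, Theorem~\ref{thm:upper} applies with $K=7$ and these signs. On the $\mathcal G$-measurable event where the $g_r$ obey Lemma~\ref{lem:std}(a) and $\norm{\sum_rg_rg_r^\top}\leq2m$, Lemma~\ref{lem:N} gives
\[
\E\big[\norm{N(s,g)}\,\big|\,\mathcal G\big]\leq C\ell\cdot\sqrt{n\ell}\cdot n\cdot m .
\]
By Markov's inequality, $\Gamma\leq1+\ell^{7/4}n^{3/2}/m$ w.h.p. Since $\norm R\leq C\ell\tau$ by Lemma~\ref{lem:min},
\[
\Gamma\norm R\leq C\ell\tau+C\ell^{11/4}\tau n^{3/2}/m=o(1).
\]
Hence $f-\min f\ges Q/8\ges0$.

(iii) The upper bound follows from Theorem~\ref{thm:upper} and $\norm R\leq C\ell\tau$. For the lower bound, take $\Sigma$ and $c_1$ from Lemma~\ref{lem:Sigma}, and set
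\[
t=c_1\tau/5,\qquad B=\sqrt{t/n}\,\Sigma^{1/2},\qquad u_r=Ba_r=Bg_r,\qquad w_r=-2b_r/\norm{u_r}^4 .
\]
Then $\tr(B^\top RB)\geq c_1t\tau=5t^2$. The $u_r$ and $|w_r|$ are $\mathcal G$-measurable, and w.h.p., uniformly in $r\neq q$,
\begin{equation}\label{eq:u}
\norm{u_r}^2=(1+o(1))t,\quad|\ip{u_r,u_q}|\leq Ct\sqrt{\frac\ell n},\quad\Big\|\sum_ru_ru_r^\top\Big\|\leq\frac{Ctm}n,\quad w_r^2\leq\frac{C\ell}{t^4}.
\end{equation}
On this event, Lemma~\ref{lem:N} gives
\[
\E\big[\norm{N(w,u)}\,\big|\,\mathcal G\big]\leq\frac{C\ell^{5/2}m}{tn^{3/2}}\leq C\ell^{-1/2}.
\]
So $\norm{N(w,u)}\leq1$ w.h.p., and Theorem~\ref{thm:lower} applies.

The vector in the second sum of \eqref{eq:obstruction} equals $2(\bs_r-b_r)u_r+\delta_r$, where $\delta_r=\sum_{q\neq r}w_q\ip{u_r,u_q}^2u_q$. By (i) and Lemma~\ref{lem:std}(b),
\[
\frac1m\sum_r(\bs_r-b_r)^2\norm{u_r}^2\leq Ct\tau^2=o(t^2).
\]
By \eqref{eq:u} and the independence of the signs,
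\[
\E\big[\norm{\delta_r}^2\,\big|\,\mathcal G\big]=\sum_{q\neq r}w_q^2\ip{u_r,u_q}^4\norm{u_q}^2\leq\frac{Ct\ell^3m}{n^2}\leq\frac{Ct^2}{\sqrt n}.
\]
Markov's inequality shows that the second term of \eqref{eq:obstruction} is $o(t^2)$ w.h.p. Therefore
\[
4(\fsos-\min f)\leq5t^2-10t^2+o(t^2).
\]

(iv) Take the same $B$, whose definition does not use the bound on $m$ in (iii). The matrix $X=\xs(\xs)^\top+BB^\top$ gives
\[
4(\fpl-\min f)\leq\frac1m\sum_r\norm{u_r}^4-2\tr(B^\top RB)\leq-9t^2+o(t^2).\qedhere
\]
\end{proof}

\appendix

\section{Proofs for the Deterministic Case}\label{app:det}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use Proposition~\ref{prop:sos} throughout, and $C_K$ may change from line to line. Put $\beta=\alpha^2-1$ and $z_r=\ip{g_r,h}$, so that
\begin{equation}\label{eq:p}
p_r=\beta(\bs_r)^2+2\alpha\bs_rz_r+z_r^2 .
\end{equation}
For every $\mu\in\R^m$,
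\begin{equation}\label{eq:lin}
\frac1m\sum_r\mu_rp_r=\beta\ip{\xs,Y_\mu\xs}+2\alpha\ip{h,Y_\mu\xs}+h^\top Y_\mu h,\qquad\Big(\frac1m\sum_r\mu_rp_r\Big)^2\les\frac{\norm\mu^2}mQ .
\end{equation}

\paragraph{Step 1: the quartic terms.} With $\mu=\lambda$ from (H2), we get $\norm h^4\les(h^\top Y_\lambda h)^2\les KQ$.

The compact convex set $\{Y_\mu\xs:\norm\mu_\infty\leq1\}$ has support function $v\mapsto\frac1m\sum_r|\bs_r||a_r^\top v|$. Hence (H1) implies that
\begin{equation}\label{eq:zono}
\text{every }v\in\R^n\text{ equals }Y_\mu\xs\text{ for some }\mu\text{ with }\norm\mu_\infty\leq K\norm v .
\end{equation}
Apply this to $v=\xb$. Since $h\perp\xb$, the first expression in \eqref{eq:lin} becomes $\beta\ip{\xs,\xb}+h^\top Y_\mu h$. We have $\ip{\xs,\xb}\geq3/4$ and $(h^\top Y_\mu h)^2\les K^4\norm h^4$, so $\beta^2\les C_KQ$. This proves the first part of \eqref{eq:sosgrowth}.

\paragraph{Step 2: the quadratic term.} By \eqref{eq:p}, the vector $V=\frac1m\sum_rs_rp_rg_r$ equals $\beta v_0+2\alpha Mh+Z$, where
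\[
v_0=\frac1m\sum_rs_r(\bs_r)^2g_r,\qquad M=\frac1m\sum_rs_r\bs_rg_rg_r^\top,\qquad Z=\frac1m\sum_rs_rz_r^2g_r .
\]
By (H1), we have $\norm V^2\les KQ$, $\frac1m\sum_r(\bs_r)^4\leq K\norm{\xs}^2\leq2K$ and $\norm{v_0}^2\leq2K^2$. By (H3), $4M^2\succeq\Pi$. Thus
\begin{equation}\label{eq:ah}
\alpha^2\norm h^2\les\norm{2\alpha Mh}^2\les3\norm V^2+3\beta^2\norm{v_0}^2+3\norm Z^2\les C_KQ+3\norm Z^2 .
\end{equation}
We expand $\norm Z^2$ and use \eqref{eq:N} and (H3):
\[
\norm Z^2=\frac1{m^2}\sum_r\norm{g_r}^2z_r^4+\frac{\ip{hh^\top,N(s,g)hh^\top}}{m^2}\les\frac1{72K}\cdot\frac1m\sum_rz_r^4+\Gamma\norm h^4 .
\]
Solving \eqref{eq:p} for $z_r^2$ and squaring gives
\[
\frac1m\sum_rz_r^4\les3Q+6K\beta^2+12K\alpha^2\norm h^2 .
\]
Inserting these two bounds in \eqref{eq:ah} yields $\alpha^2\norm h^2\les C_K\Gamma Q+\frac12\alpha^2\norm h^2$, and we move the last term to the left. The second part of \eqref{eq:sosgrowth} now follows from
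\[
\norm h^2=\alpha^2\norm h^2-\beta\norm h^2\les\alpha^2\norm h^2+\tfrac12\beta^2+\tfrac12\norm h^4 .
\]

\paragraph{Step 3: conclusion.} Since $R\xs=0$, we have $x^\top Rx=h^\top Rh\les\norm R\norm h^2$. By \eqref{eq:expand} and \eqref{eq:sosgrowth},
\[
4(f-f(\xs))\ges C_K^{-1}\norm h^4-2\norm R\norm h^2\ges-C_K\norm R^2,
\]
and also $4(f-f(\xs))\ges(1-2C_K\Gamma\norm R)Q$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Define a linear form $\cL$ on the polynomials of degree at most four in $\xi\in\R^n$ by
\[
\cL1=1,\qquad\cL\xi=0,\qquad\cL\xi\xi^\top=I,\qquad\cL\xi^{\otimes3}=\sum_rw_ru_r^{\otimes3},
\]
and
\begin{align*}
\cL\xi^{\otimes4}={}&G_4+\sum_rw_r^2\norm{u_r}^2u_r^{\otimes4}\\
&+\sum_{r\neq q}w_rw_q\ip{u_r,u_q}\big(u_r\otimes u_r\otimes u_q\otimes u_q+u_r\otimes u_q\otimes u_r\otimes u_q+u_r\otimes u_q\otimes u_q\otimes u_r\big),
\end{align*}
where $G_4$ is the fourth moment tensor of $\mathcal N(0,I)$. Each unordered pair $\{r,q\}$ contributes all six arrangements with the same weight. The tensors are therefore fully symmetric, and $\cL$ is well defined.

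Let $p=p_0+\ip{v,\xi}+\xi^\top M\xi$ with $M$ symmetric, and put $T(M)=\sum_qw_q(u_q^\top Mu_q)u_q$ and $N=N(w,u)$. The definitions and \eqref{eq:N} give $\cL[\ip{v,\xi}\,\xi^\top M\xi]=\ip{v,T(M)}$ and
\[
\cL(\xi^\top M\xi)^2=(\tr M)^2+2\norm M_F^2+\norm{T(M)}^2+2\ip{M,NM}.
\]
Hence
\begin{equation}\label{eq:psd}
\cL p^2=(p_0+\tr M)^2+\norm{v+T(M)}^2+2\ip{M,(I+N)M}.
\end{equation}
This is nonnegative because $\norm N\leq1$. The substitution $x=\xs+B\xi$ thus turns $\cL$ into a pseudo-expectation in $x$.

Under this substitution, $p_r=2\bs_r\ip{u_r,\xi}+\ip{u_r,\xi}^2$. Applying \eqref{eq:psd} with $p_0=0$, $v=2\bs_ru_r$ and $M=u_ru_r^\top$ gives
\[
\cL p_r^2\leq5\norm{u_r}^4+\norm{2\bs_ru_r+T(u_ru_r^\top)}^2 .
\]
Moreover $\cL[x^\top Rx]=\tr(B^\top RB)$. We conclude by applying $\cL$ to \eqref{eq:expand} and using $\fsos\leq\cL f$. \qed

\section{Proofs for Gaussian Measurements}\label{app:gauss}
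Assumption~\ref{ass} is in force. In particular $\log m\leq2\ell$.

\subsection{Standard estimates}
Let $W=\frac1m\sum_r\epsilon_r(g_rg_r^\top-\Pi)$, so that $\Pi Y_\epsilon\Pi=\te\,\Pi+W$.

\begin{lemma}\label{lem:std}
There is a numerical constant $C_0\geq1$ such that the following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item For all $r\neq q$, we have $|b_r|\leq C\sqrt\ell$, $\big|\norm{g_r}^2-n\big|\leq C\sqrt{n\ell}$ and $|\ip{g_r,g_q}|\leq C\sqrt{n\ell}$.
\item $Y_{\mathbf 1}=I+O(\ell^{-2})$, $Y_{b^2}=I+2\xb\xb^\top+O(\ell^{-2})$ and $\Pi Y_{|b|}\Pi=\sqrt{2/\pi}\,\Pi+o(1)$.
\item $\xb^\top Y_\epsilon\xb=\te+o(\tau)$, $\norm{\Pi Y_\epsilon\xb}=\varsigma+o(\tau)$ and $\norm W\leq C_0\varsigma$. Hence $\norm{Y_\epsilon}\leq C\tau$. Also, $\tr W=o(n\varsigma)$ and $\norm W_F^2\geq n\varsigma^2/5$.
\item $\frac1m\sum_r|a_r^\top u||a_r^\top v|\geq\frac12\norm u\norm v$ for all $u,v\in\R^n$.
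\item $\norm{\sum_{r\in S}a_ra_r^\top}\leq C(n+|S|\ell)$ for every set $S$ of indices.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the usual Gaussian tail bounds and net arguments \cite{Ver}. Claim (a) is a union bound.

For fixed $w\in\R^m$, Bernstein's inequality on a $1/4$-net of the sphere and the concentration of the norm of a Gaussian vector give, w.h.p.,
\[
\Big\|\sum_rw_r(g_rg_r^\top-\Pi)\Big\|\leq C\big(\sqrt n\norm w+n\norm w_\infty\big),\qquad\Big\|\sum_rw_rg_r\Big\|=(1+o(1))\sqrt n\norm w .
\]
As $b$ is independent of $(g_r)$, we may let $w$ depend on $b$. We split each matrix into blocks along $\xb$ and $\xb^\perp$, and treat the scalar averages by Chebyshev's inequality. Since $\sqrt{n/m}\leq\ell^{-2}$, this gives (b).

For (c), the variable $\frac1m\sum_r\epsilon_rb_r^2$ has mean $\te$ and variance $2\varsigma^2/n$. The variable $\sum_r\epsilon_r^2b_r^2$ has mean $m\sigma^2$ and variance at most $2m\sigma^4\ell^2$. Together with the display above and \eqref{eq:conseq}, this proves the first three estimates. Next, $\tr W$ is centered with variance at most $2\varsigma^2$.

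To bound $\norm W_F$, let $k=\lfloor(n-1)/2\rfloor$. In an orthonormal basis of $\xb^\perp$, the matrix $W$ has an off-diagonal block $G_1^\top\operatorname{diag}(\epsilon)G_2/m$, where $G_1,G_2$ are independent $m\times k$ standard Gaussian matrices. For a fixed matrix $M$, the variable $\norm{MG_i}_F^2$ has mean $k\norm M_F^2$ and variance at most $2k\norm M_F^4$. Using this twice, the squared Frobenius norm of the block is $(1+o(1))k^2\sigma^2/m=(\frac14+o(1))n\varsigma^2$ w.h.p.

For unit vectors $u,v$, the terms in (d) are sub-exponential with mean at least $2/\pi$. Their average is $\norm{Y_{\mathbf 1}}$-Lipschitz in each of $u$ and $v$. As $m/n\to\infty$, Bernstein's inequality on a $1/100$-net gives (d).

Finally, the submatrix of $A$ with rows in $S$ has norm at most $\sqrt n+\sqrt{|S|}+\theta$, except with probability $e^{-\theta^2/2}$. Taking $\theta^2=C|S|\ell$ and a union bound gives (e).
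\end{proof}

\subsection{The least-squares estimator}
\begin{lemma}\label{lem:min}
There is a numerical constant $c_0>0$ such that, w.h.p., $\nabla^2f\succeq I$ on the closed ball $\mathcal B$ of center $\xb$ and radius $c_0/\ell$. Moreover $\Argmin f=\{\pm\xs\}$ and $\min f=f_0+o(\tau^2)$, and $d=\xs-\xb$ satisfies
\[
\norm d\leq C\tau,\qquad\norm{Ad}_\infty\leq C\sqrt\ell\,\tau,\qquad\ip{d,\xb}=\te/6+o(\tau).
\]
Finally, $\norm{(\bs)^2-b^2}_\infty\leq C\ell\tau$ and $\norm R\leq C\ell\tau$.
\end{lemma}

\begin{proof}
\emph{Local convexity.} Let $x\in\mathcal B$ and $z=A(x-\xb)$. Then $\nabla^2f(x)=Y_{2b^2+6bz+3z^2}-Y_\epsilon$. The set $S=\{r:|z_r|>1/12\}$ has at most $Cmc_0^2/\ell^2$ elements. Outside $S$ we have $6b_rz_r\geq-(b_r^2+1)/4$, and everywhere $6b_rz_r+3z_r^2\geq-3b_r^2\geq-C\ell$. By Lemma~\ref{lem:std},
\[
\nabla^2f(x)\succeq\tfrac74Y_{b^2}-\tfrac14Y_{\mathbf 1}-Y_\epsilon-\frac{C\ell}m(n+|S|\ell)I\succeq\big(\tfrac32-o(1)-Cc_0^2\big)I\succeq I
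\]
if $c_0$ is small. Let $\xs$ be the minimizer of $f$ on $\mathcal B$. Strong convexity gives $\norm d\leq\norm{\nabla f(\xb)}=\norm{Y_\epsilon\xb}\leq C\tau$. So $\xs$ lies in the interior of $\mathcal B$ and is a critical point.

\emph{Entrywise bound.} Let $f^{(r)}$ be $f$ without its $r$th term, and let $x^{(r)}$ be a minimizer of $f^{(r)}$ on $\mathcal B$, chosen as a measurable function of $(a_q)_{q\neq r}$. Put $\zeta_r=a_r^\top(x^{(r)}-\xb)$ and $\Delta_r=\norm{x^{(r)}-\xs}$. By independence, w.h.p.\ $|\zeta_r|\leq C\sqrt\ell\norm{x^{(r)}-\xb}$ for all $r$. Thus $|\zeta_r|\leq1$ and $|\zeta_r|\leq C\sqrt\ell(\tau+\Delta_r)$.

Optimality of $x^{(r)}$ gives $\ip{\nabla f^{(r)}(x^{(r)}),x^{(r)}-\xs}\leq0$. With the strong convexity of $f$, we obtain
\[
\Delta_r^2\leq\ip{\nabla f(x^{(r)}),x^{(r)}-\xs}\leq\norm{\nabla(f-f^{(r)})(x^{(r)})}\,\Delta_r .
\]
The last gradient is $\frac1m(2b_r\zeta_r+\zeta_r^2-\epsilon_r)(b_r+\zeta_r)a_r$. Hence
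\[
\sqrt n\,\Delta_r\leq\frac{Cn}m\Big(\ell^{3/2}(\tau+\Delta_r)+\sqrt\ell\norm\epsilon_\infty\Big),
\]
and \eqref{eq:conseq} yields $\sqrt n\Delta_r=o(\tau)$. Therefore $|a_r^\top d|\leq|\zeta_r|+\norm{a_r}\Delta_r\leq C\sqrt\ell\,\tau$. The bound on $(\bs)^2-b^2$ follows, and so does the bound on $R=Y_\epsilon-Y_{(\bs)^2-b^2}$.

\emph{Global optimality.} By Lemma~\ref{lem:std}(d), every $x\in\R^n$ satisfies
\[
Q(x)\geq\Big(\frac1m\sum_r|p_r(x)|\Big)^2\geq\tfrac14\norm{x-\xs}^2\norm{x+\xs}^2\geq\tfrac14\norm{\xs}^2\dist^2(x,\{\pm\xs\}).
\]
Since $R\xs=0$, we also have $x^\top Rx\leq\norm R\dist^2(x,\{\pm\xs\})$. As $\norm R=o(1)$, \eqref{eq:expand} shows that $\Argmin f=\{\pm\xs\}$.

\emph{Optimal value.} With $z=Ad$, the equation $\nabla f(\xs)=0$ reads $Y_{2b^2+3bz+z^2-\epsilon}\,d=Y_\epsilon\xb$. The matrix on the left is $2I+4\xb\xb^\top+o(1)$. By Lemma~\ref{lem:std}(c), $\ip{d,\xb}=\te/6+o(\tau)$ and $\norm{\Pi d}=\varsigma/2+o(\tau)$. Evaluating \eqref{eq:expand} at $\xb$ gives
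\[
\sigma^2-4\min f=d^\top Y_{(2b+z)^2}d-2d^\top Rd=12\ip{d,\xb}^2+4\norm{\Pi d}^2+o(\tau^2)=\te^{\,2}/3+\varsigma^2+o(\tau^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:md}
W.h.p., the iterates \eqref{eq:md} satisfy $\dist^2(x_k,\{\pm\xs\})\leq(1-c/n^2)^k$ for all $k\geq0$.
\end{lemma}

\begin{proof}
We follow the local argument of \cite{GFB}. By Lemma~\ref{lem:std}, $Y_y=I+2\xb\xb^\top+O(\ell^{-2})$ and $\frac1m\sum_ry_r=1+O(\ell^{-2})$. The iteration is odd, so we may assume that $\norm{x_0-\xs}\leq C\ell^{-2}$. Also $L\leq Cn^2$, because $\sigma\leq\sqrt n$.

Write $D_\phi(u,x)=\phi(u)-\phi(x)-\ip{\nabla\phi(x),u-x}$. Since $\nabla^2f(x)\preceq L(1+\norm x^2)I\preceq L\nabla^2\psi(x)$, we have $D_f\leq LD_\psi$. The three-point identity then gives
\[
D_\psi(\xs,x_{k+1})\leq D_\psi(\xs,x_k)-\tfrac1LD_f(\xs,x_k)-\tfrac1L\big(f(x_{k+1})-f(\xs)\big).
\]
The last bracket is nonnegative. For $x\in\mathcal B$ we have $D_f(\xs,x)\geq\frac12\norm{x-\xs}^2\geq\frac16D_\psi(\xs,x)$, and for all $x$ we have $D_\psi(\xs,x)\geq\frac12\norm{x-\xs}^2$. By induction, $x_k\in\mathcal B$ and
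\[
\norm{x_k-\xs}^2\leq2D_\psi(\xs,x_k)\leq6\Big(1-\frac1{6L}\Big)^k\norm{x_0-\xs}^2.\qedhere
\]
\end{proof}

\subsection{Norm of the crossing matrix}
\begin{lemma}\label{lem:N}
Fix $u_1,\dots,u_m\in\R^n$ and $\omega\in\R^m$, and let $w_r=s_r\omega_r$ with independent uniform signs $s_r$. Then
\[
\E\norm{N(w,u)}\leq C\ell\,\norm\omega_\infty^2\cdot\max_{r\neq q}|\ip{u_r,u_q}|\cdot\max_r\norm{u_r}^2\cdot\Big\|\sum_ru_ru_r^\top\Big\| .
\]
\end{lemma}

\begin{proof}
This is the argument of \cite{GM}. Let $\mu=\max_{r\neq q}|\ip{u_r,u_q}|$ and $\nu=\norm\omega_\infty^2\max_r\norm{u_r}^2\norm{\sum_ru_ru_r^\top}$. Let $s'$ be an independent copy of $s$. The decoupling inequality \cite[Section~6.1]{Ver} gives $\E\norm{N(w,u)}\leq4\E\norm{N'}$, where
\[
N'=\sum_rs_r\omega_r(u_ru_r^\top)\otimes K_r,\qquad K_r=\sum_{q\neq r}s'_q\omega_q\ip{u_r,u_q}u_qu_q^\top .
\]
The matrix Khintchine inequality \cite[Chapter~4]{Tro} states that fixed symmetric $p\times p$ matrices $M_r$ satisfy
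\[
\E\Big\|\sum_rs_rM_r\Big\|\leq\sqrt{2\log(2p)}\,\Big\|\sum_rM_r^2\Big\|^{1/2}.
\]
Apply it conditionally on $s'$, using $K_r^2\preceq\max_q\norm{K_q}^2I$. This gives $\E\norm{N'}\leq C\sqrt{\ell\nu}\,\E\max_r\norm{K_r}$. Apply it again to the block diagonal matrix with blocks $K_1,\dots,K_m$. This gives $\E\max_r\norm{K_r}\leq C\mu\sqrt{\ell\nu}$.
\end{proof}

\subsection{Hypotheses of the certificate}
\begin{lemma}\label{lem:hyp}
W.h.p., the hypotheses of Theorem~\ref{thm:upper} hold with $K=7$ and $s_r=\operatorname{sign}(b_r)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:min}, the quantities $\norm{\xs-\xb}$, $\norm{\bs-b}_\infty$ and $\norm{(\bs)^2-b^2}_\infty$ are $o(1)$. So (H1) follows from Lemma~\ref{lem:std}(b),(d), and (H3) follows from Lemma~\ref{lem:std}(a),(b).

For (H2), let $\lambda^0_r=3-b_r^2$. Lemma~\ref{lem:std}(b) gives $Y_{\lambda^0}=2\Pi+o(1)$ and $\norm{\lambda^0}^2=(6+o(1))m$. In particular $Y_{\lambda^0}\xs=o(1)$. By \eqref{eq:zono}, which uses only (H1), there is $\mu$ with $Y_\mu\xs=Y_{\lambda^0}\xs$ and $\norm\mu_\infty=o(1)$. Then $\lambda=\lambda^0-\mu$ satisfies (H2).
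\end{proof}

\subsection{A covariance aligned with the noise}
\begin{lemma}\label{lem:Sigma}
Let $\Sigma=\Pi+W/(2C_0\varsigma)$, which is a function of $(g_r)$ only, and let $c_1=1/(11C_0)$. W.h.p.\ we have $0\preceq\Sigma\preceq\frac32\Pi$ and, uniformly in $r\neq q$,
\[
g_r^\top\Sigma g_r=(1+o(1))n,\qquad|g_r^\top\Sigma g_q|\leq C\sqrt{n\ell},\qquad\tr(R\Sigma)\geq c_1n\tau .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\norm W\leq C_0\varsigma$. Let $W^{(r)}$ be $W$ without its $r$th term. It is independent of $g_r$, and $\norm{W-W^{(r)}}\leq C\varsigma/\ell$ by \eqref{eq:conseq}. For $q\neq r$,
\[
g_r^\top Wg_q=\ip{g_r,W^{(r)}g_q}+\frac{\epsilon_r}m(\norm{g_r}^2-1)\ip{g_r,g_q}.
\]
Given the other rows, the first term is Gaussian with standard deviation $\norm{W^{(r)}g_q}$. So w.h.p.\ both terms are at most $C\varsigma\sqrt{n\ell}$ in absolute value, for all $r\neq q$.

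Similarly, Bernstein's inequality gives $|g_r^\top W^{(r)}g_r-\tr W^{(r)}|\leq C\sqrt{n\ell}\norm{W^{(r)}}$ for all $r$, w.h.p. Replacing $W^{(r)}$ by $W$ changes the left side by $o(n\varsigma)$. Since $\tr W=o(n\varsigma)$, we get $g_r^\top Wg_r=o(n\varsigma)$. With Lemma~\ref{lem:std}(a), this proves the two entrywise estimates.

For the last estimate, Lemma~\ref{lem:std}(c) gives
\[
\frac1n\tr(Y_\epsilon\Sigma)=\frac1n\tr\big((\te\,\Pi+W)\Sigma\big)\geq\te+\frac{\varsigma}{10C_0}-o(\tau).
\]
By the Cauchy--Schwarz inequality, $\frac1m\sum_r|(\bs_r)^2-b_r^2|\leq C\tau$. Lemma~\ref{lem:min} then yields
\[
\frac1{nm}\sum_r\big((\bs_r)^2-b_r^2\big)g_r^\top\Sigma g_r=d^\top Y_{\mathbf 1}(2\xb+d)+o(\tau)=\frac{\te}3+o(\tau).
\]
Subtracting, $\frac1n\tr(R\Sigma)\geq\frac23\te+\varsigma/(10C_0)-o(\tau)$. This is at least $c_1\tau$ for large $n$, because $\te\geq-\varsigma/\ell$.
\end{proof}

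\section{A Planted Competitor for the Least-Squares Estimator}\label{app:plant}
This appendix proves Theorem~\ref{thm:plant}.

\subsection{Construction}
Set
\[
\kappa=\tfrac49\varsigma,\qquad t=\te+3\kappa,\qquad\eta^2=t/\ell,\qquad v_r=1+\frac89\sqrt{\frac nm}\,\frac{\epsilon_r}\sigma .
\]
For large $n$ we have $\tau\leq t\leq2\tau$ and $|v_r-1|\leq1/\ell$. Moreover
\begin{equation}\label{eq:v}
\frac1m\sum_r\epsilon_rv_r=\te+2\kappa,\qquad\sum_r(v_r-1)^2=\frac{64}{81}n .
\end{equation}

Draw $u$ uniformly on the unit sphere of $\xb^\perp$. Then build the rows independently, as follows. Draw $b_r\sim\mathcal N(0,1)$. Given $b_r$, let $b'_r$ take the two values $\pm\sqrt{(1-\kappa)b_r^2+tv_r}$, with the probabilities that make its mean equal to $\sqrt{1-\kappa}\,b_r$. With independent $\gamma_r\sim\mathcal N(0,1)$ and $g'_r\sim\mathcal N(0,I)$, put
\[
\xi^0_r=\frac{b'_r-\sqrt{1-\kappa}\,b_r}{\sqrt t},\qquad\xi_r=\sqrt{1-\eta^2}\,\xi^0_r+\eta\gamma_r,\qquad a_r=b_r\xb+\xi_ru+(\Pi-uu^\top)g'_r .
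\]
Let $\PP$ be the law of the resulting matrix. Given $b_r$, the variable $\xi_r^0$ has mean $0$ and variance $v_r$, and $|\xi_r^0|\leq C(1+|b_r|)/\sqrt t$.

\subsection{Value of the competitor}
Let $x'=\sqrt{1-\kappa}\,\xb+\sqrt{t/(1-\eta^2)}\,u$. Its distance to $\pm\xb$ is at least $\sqrt t\geq\sqrt\tau$. We have $a_r^\top x'=b'_r+\eta'\gamma_r$, where $\eta'=\eta\sqrt{t/(1-\eta^2)}=o(\tau)$. The variables
\[
e_r=(a_r^\top x')^2-b_r^2=tv_r-\kappa b_r^2+2\eta'b'_r\gamma_r+\eta'^2\gamma_r^2
\]
are independent and satisfy
\[
\E e_r=tv_r-\kappa+\eta'^2,\qquad\E e_r^2=t^2-2\kappa t+3\kappa^2+o(\tau^2),\qquad\E e_r^4\leq C\tau^4 .
\]
By \eqref{eq:v}, both $\frac1m\sum_r\epsilon_re_r$ and $\frac1m\sum_re_r^2$ have mean $\te^{\,2}+4\kappa\te+6\kappa^2+o(\tau^2)$. Their variances are at most $C\tau^2\sigma^2/m\leq C\tau^4/n$ and $C\tau^4/m$, respectively. Since $4f(x')=\frac1m\sum_r(\epsilon_r-e_r)^2$, we get, w.h.p.,
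\begin{align*}
4\big(f_0-f(x')\big)&=\te^{\,2}+4\kappa\te+6\kappa^2-\varsigma^2-\te^{\,2}/3+o(\tau^2)\\
&=\tfrac5{27}\tau^2+\tfrac{13}{27}\te^{\,2}+\tfrac{38}{27}\te\,\varsigma+o(\tau^2)\geq\tfrac5{27}\tau^2-o(\tau^2).
\end{align*}
As $5/108>1/25$, this proves claim (i).

Claim (iii) follows. Under $\PP$, w.h.p.\ $\Phi\leq f(x')\leq f_0-\tau^2/25$. Under $\QQ$, Theorem~\ref{thm:main}(i) gives w.h.p.\ $\Phi\geq f_0-\tau^2/50-o(\tau^2)$.

\subsection{Low-degree polynomials}
Let $H_k$ be the orthonormal Hermite polynomials, and let $H_J$ be their products, indexed by multi-indices $J$. We identify $\xb^\perp$ with $\R^{n-1}$ and put
\[
\chi_{r,k}(b_r)=\E[H_k(\xi_r)\mid b_r]=(1-\eta^2)^{k/2}\,\E[H_k(\xi^0_r)\mid b_r],\qquad\Lambda_k=\sum_r\E\,\chi_{r,k}(b_r)^2 .
\]

\paragraph{Hermite coefficients.} We have $\Lambda_1=0$, and $\Lambda_2\leq\frac12\sum_r(v_r-1)^2=\frac{32}{81}n$ by \eqref{eq:v}. Let $\gamma\sim\mathcal N(0,1)$. The formula $\sqrt{k!}\,H_k(x)=\E(x+i\gamma)^k$ gives $|H_k(x)|\leq C^k(1+k^{-k/2}|x|^k)$. For $k\geq3$,
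\[
\E\big[|\xi^0_r|^k\,\big|\,b_r\big]\leq v_r\Big(\frac{C(1+|b_r|)}{\sqrt t}\Big)^{k-2},\qquad\E(1+|b_r|)^{2k}\leq(Ck)^k .
\]
Since $t\leq1$, these bounds give a numerical constant $C_1\geq1$ such that
\begin{equation}\label{eq:Lambda}
\Lambda_k\leq m\,C_1^k\,t^{2-k}\qquad(k\geq3).
\end{equation}

\paragraph{Reduction to a power series.} Let $F$ have degree $D\geq1$. Since $y$ is a function of $b$, we can write $F=\sum_{|J|\leq D}F_J(b)H_J(g)$ with $g=(g_r)_r$. The law of $b$ is the same under $\PP$ and $\QQ$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(\E_\PP F)^2\leq S\cdot\E_\QQ F^2,\qquad S=\sum_{|J|\leq D}\E\Big[\big(\E_\PP[H_J(g)\mid b]\big)^2\Big].
\end{equation}
Given $u$ and $b_r$, the expectation of $e^{\ip{\theta,g_r}-\norm\theta^2/2}$ equals that of $e^{\ip{\theta,u}\xi_r-\ip{\theta,u}^2/2}$. Comparing coefficients in $\theta$, a multi-index $J_r$ with $|J_r|=k$ satisfies
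\[
\E_\PP[H_{J_r}(g_r)\mid u,b_r]=\sqrt{k!/J_r!}\;u^{J_r}\chi_{r,k}(b_r).
\]
Let $u'$ be an independent copy of $u$. The conditional independence of the rows and the multinomial theorem give
\[
S=\sum_{j\leq D}\E\ip{u,u'}^j\;[z^j]\prod_r\Big(1+\sum_{k\geq2}\E\,\chi_{r,k}(b_r)^2z^k\Big),
\]
where $[z^j]$ extracts the coefficient of $z^j$. We have $0\leq\E\ip{u,u'}^j\leq(n-1)^{-j/2}\E|\gamma|^j$. The product is dominated, coefficient by coefficient, by $\exp(\Lambda_2z^2)\exp(\sum_{k\geq3}\Lambda_kz^k)$.

\paragraph{Conclusion.} The Cauchy--Schwarz inequality gives $\E|\gamma|^{k+1}\leq\sqrt{k+1}\,\E|\gamma|^k$. Hence $\E|\gamma|^{i+j}\leq D^{j/2}\E|\gamma|^i$ whenever $i+j\leq D$. We use this with $i$ the degree taken from the first exponential and $j$ the degree taken from the second, and obtain
\[
S\leq\E\exp\Big(\frac{\Lambda_2\gamma^2}{n-1}\Big)\cdot\exp\Big(\sum_{k\geq3}\Lambda_k\Big(\frac D{n-1}\Big)^{k/2}\Big).
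\]
For large $n$, $\Lambda_2/(n-1)\leq2/5$, so the first factor is at most $\sqrt5$. By \eqref{eq:Lambda}, and since $m\geq n$ and $k\leq3(k-2)$,
\[
\Lambda_k\Big(\frac D{n-1}\Big)^{k/2}\leq(2C_1\sqrt D)^k\,\frac mn\,(t\sqrt n)^{2-k}\leq\Big(\frac{8C_1^3D^{3/2}m}{tn^{3/2}}\Big)^{k-2}.
\]
If $D\leq c(\tau n^{3/2}/m)^{2/3}$ with $c$ small enough, the last ratio is at most $1/3$, and the sum over $k\geq3$ is at most $1/2$. Thus $S\leq\sqrt{5e}<4$. Applying \eqref{eq:cs} to $F-\E_\QQ F$ proves claim (ii). \qed

\end{document}
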